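\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=28mm]{geometry}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\AA{{\mathcal A}}
\def\EE{{\mathscr E}}
\def\II{{\mathcal I}}
\def\KK{{\mathcal K}}
\def\MM{{\mathcal M}}
\def\TT{{\mathcal T}}
\def\Ab{\boldsymbol{A}}
\def\AAb{\boldsymbol{\AA}}
\def\Tm{{\mathsf T}}
\def\id{{\rm id}}
\def\dist{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Realization and Recovery of Expected Solution Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that, in dimension $d\in\{2,3\}$, the Dirichlet Green's function of the Laplacian plus any sufficiently small, smooth, symmetric, and compactly supported kernel is exactly the expected solution operator of a diffusion problem with a matrix-valued random coefficient. The contrast may be fixed arbitrarily close to one. The construction combines random changes of variables with the mean value property of harmonic functions. It leads to sharp worst-case bounds over all distributions of symmetric matrix-valued coefficients with given spectral bounds. At accuracy $\delta$ in the $L^2$ operator norm, interior far-field blocks require rank of order $\delta^{-d/(d+2)}$. The number of exact averaged solutions needed to recover the whole operator is of order $\delta^{-d/(d+2)}$ for randomized methods and $\delta^{-d/2}$ for deterministic ones. For a single coefficient, all three quantities are known to be at most polylogarithmic.
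\end{abstract}
\maketitle

\section{Introduction}
Let $\AAb(\omega)=-\operatorname{div}(\Ab(\omega)\nabla\bullet)$ be a uniformly elliptic random operator with homogeneous Dirichlet conditions on a bounded domain $D\subset\R^d$. The mean response to a deterministic source $f$ is $\AA^{-1}f$, where
\begin{align*}
\AA^{-1}:=\E[\AAb(\omega)^{-1}]
\end{align*}
is the expected solution operator and $\AA$ is called the harmonically averaged operator. Feischl and Peterseim~\cite{FP} proved that, whatever the distribution of $\Ab$, a matrix with $\delta^{-d}$ entries (up to logarithmic factors) represents $\AA^{-1}$ to accuracy $\delta$. Their theorem concerns the set $\EE$ of all expected solution operators with given spectral bounds, and it raises the question which operators this set contains. One knows that $\AA$ need not be a differential operator. For stationary, rapidly decorrelating coefficients of small contrast, it is a convolution operator with a quickly decaying kernel~\cite{Bourgain,KL,DLP}. How much of the locality of $\AAb(\omega)$ survives when nothing is assumed about the distribution?

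The present work shows that, for $d\in\{2,3\}$ and matrix-valued coefficients, small nonlocal effects can be prescribed freely. Let $G$ be the Green's function of the Laplacian, and suppose that the value $1$ lies strictly between the spectral bounds. Then
\begin{align*}
G+\sum_i\lambda_i\,u_i\otimes u_i\in\EE
\end{align*}
for all $1$-Lipschitz functions $u_i$ supported in a fixed compact subset of $D$ and all real $\lambda_i$ with $\sum_i|\lambda_i|$ sufficiently small (see Theorem~\ref{t:main}). No limit is involved, and all small smooth symmetric kernels with compact support are covered. The statement is false for $d=1$. The closest realization result that we know is due to Camar-Eddine and Seppecher~\cite{CS}, who obtain nonlocal Dirichlet forms as limits of deterministic three-dimensional media with unbounded contrast. Here the contrast may be arbitrarily close to one, and $\AA$ need not correspond to a Dirichlet form. Recently, C\^arstea~\cite{Carstea} showed that the averaged Green's operator of a Schr\"odinger equation determines the mean and the variance of a smooth random potential. In our setting, it does not even reveal whether the coefficient is random.
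\medskip

The coefficients are generated from the identity by changes of variables, as in Tartar's example for the inverse conductivity problem~\cite{KV}. Random changes of variables have been used to model media in~\cite{BLL}. We displace all points of a small ball along one random direction whose density is a constant plus a spherical harmonic. The singular part of the Green's function can then be averaged in closed form (see Section~\ref{s:change}). A superposition of such displacements cancels the singularity of the resulting perturbation, and an iteration removes the error caused by the boundary (see Section~\ref{s:realize}).
\medskip

The result has consequences for computation. For a single rough coefficient, far-field blocks of the solution operator have polylogarithmic rank at accuracy $\delta$~\cite{BH}. Moreover, $\mathcal O(|\log\delta|^{d+1})$ solutions determine the operator to that accuracy~\cite{SO}; see also~\cite{BHT}. One would like to use such methods when only mean responses are available, for instance from a black-box code for Darcy flow in an uncertain medium. Averaging, however, destroys both properties. In the worst case over $\EE$, the singular values of an interior far-field block are of order $k^{-1-2/d}$ (see Section~\ref{s:far}). The smallest worst-case error in the $L^2$ operator norm that can be reached with $n$ exact mean responses is of order
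\begin{align*}
n^{-2/d}\quad\text{for deterministic methods},\qquad n^{-1-2/d}\quad\text{for randomized methods}
\end{align*}
(see Theorem~\ref{t:query} in Section~\ref{s:recover}). The lower bounds allow adaptively chosen right-hand sides. They need exact realization, because an arbitrarily small defect could be visible in exact data. Our randomized method is assembled from known tools, namely colored probing~\cite{LLY}, the randomized range finder~\cite{HMT}, and row-wise least squares~\cite{Amsel,GO}. The general guarantees for hierarchical matrix recovery in~\cite{Chen,Yesypenko} contain factors that grow with the number of levels. A trace-class estimate for the far field allows us to avoid all such factors.

We now fix the setting. Let $d\in\{2,3\}$ and let $D\subseteq(0,1)^d$ be a connected Lipschitz domain. As in~\cite{FP}, the set $\MM$ of admissible coefficients consists of all $A\in L^\infty(D;\R^{d\times d}_{\rm sym})$ with eigenvalues in $[\gamma_{\min},\gamma_{\max}]$ almost everywhere, where $0<\gamma_{\min}<\gamma_{\max}<\infty$. After multiplication by a constant, we may assume
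\begin{align*}
\gamma_{\min}<1<\gamma_{\max}.
\end{align*}
The set $\EE$ consists of the operators $\E[\AAb^{-1}]\colon L^2(D)\to L^2(D)$, where $\Ab$ ranges over the Bochner-measurable $\MM$-valued random fields on arbitrary probability spaces. Since distributions can be mixed, $\EE$ is closed under countable convex combinations.

Functions are extended by zero, integral operators are identified with their kernels, and $\|\cdot\|$ denotes the $L^2$ operator norm. We write $(u\otimes v)(x,y):=u(x)v(y)$ and $u\odot v:=\frac12(u\otimes v+v\otimes u)$. Constants hidden in $\lesssim$ and $\simeq$ may depend on $D$, $\gamma_{\min}$, and $\gamma_{\max}$.

\section{Random changes of variables}\label{s:change}
For a compact set $X\subset D$, let $\Lambda(X)$ be the set of $1$-Lipschitz functions on $\R^d$ that vanish outside $X$. We measure symmetric kernels by
\begin{align*}
\|K\|_X:=\inf\Big\{\sum_{i=1}^\infty|\lambda_i|\;:\;K=\sum_{i=1}^\infty\lambda_i\,u_i\otimes u_i,\ \lambda_i\in\R,\ u_i\in\Lambda(X)\Big\}\in[0,\infty].
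\end{align*}
This quantity is countably subadditive. Polarization with $(u\pm v)/2$ shows
\begin{align}\label{e:polar}
\|u\odot v\|_X\le2\quad\text{for all }u,v\in\Lambda(X).
\end{align}
Smooth factors will be separated by the following elementary lemma.

\begin{lemma}\label{l:sep}
Let $U\subset\R^m\times\R^m$ be open and let $U_0\subset U$ be compact. Every $F\in C^{2m+3}(U)$ with bounded derivatives can be written on $U_0$ as $F=\sum_i\lambda_i\,e_i\otimes e_i'$, where the real functions $e_i,e_i'$ are $1$-Lipschitz and bounded by one, and
$\sum_i|\lambda_i|\le C\|F\|_{C^{2m+3}(U)}$. The constant $C$ depends only on $U_0$ and $U$.
\end{lemma}
\begin{proof}
Multiply $F$ by a cutoff function and expand the product in a real Fourier series on a large cube. The coefficients of frequency $\xi\in\Z^{2m}$ are of order $(1+|\xi|)^{-2m-3}$. Normalizing the two factors costs at most $C(1+|\xi|)^2$, which leaves a summable sequence.
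\end{proof}

All coefficients in the construction are of the following type.

\begin{lemma}\label{l:change}
There exists $\eta\in(0,1/2]$, depending only on $d$ and the spectral bounds, with the following property. If $\Phi-\id\colon\R^d\to\R^d$ is $\eta$-Lipschitz and compactly supported in $D$, then
$A_\Phi:=\det(\Phi')\,(\Phi')^{-1}(\Phi')^{-T}$ belongs to $\MM$ and has the Green's function $G(\Phi(x),\Phi(y))$.
\end{lemma}
\begin{proof}
The map $\Phi$ is a bi-Lipschitz bijection of $\R^d$ that fixes the complement of $D$. Hence it maps $D$ onto itself. Since $|A_\Phi-I|\le C\eta$, we have $A_\Phi\in\MM$ for small $\eta$. The chain rule gives
\begin{align*}
\int_DA_\Phi\nabla(u\circ\Phi)\cdot\nabla(v\circ\Phi)\,dx=\int_D\nabla u\cdot\nabla v\,dx\quad\text{for all }u,v\in H^1_0(D).
\end{align*}
The solution with source $f$ is therefore $u\circ\Phi$, where $-\Delta u=(f/\det\Phi')\circ\Phi^{-1}$. Substitution in the Green's representation of $u$ proves the claim.
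\end{proof}

These Green's functions are uniformly bounded by $C/|x-y|$. Their expectations and convex series may thus be computed pointwise for $x\ne y$. Below, $A_\Phi\in L^\infty$ depends continuously on one or two random unit vectors, so it is Bochner measurable.

We shall use the mean value property in a weighted form. Let $p$ be a homogeneous harmonic polynomial of degree $m\ge0$, let $s\in\R$, and let $v$ be harmonic near the closed ball $\bar B(x,|s|)$. With the normalized surface measure, there holds
\begin{align}\label{e:mean}
\int_{S^{d-1}}v(x+s\zeta)\,p(\zeta)\,d\zeta=\kappa_m\,s^m\,p(\nabla)v(x),\qquad\kappa_m:=\prod_{i=0}^{m-1}\frac1{d+2i}.
\end{align}
Indeed, by orthogonality of spherical harmonics, only the term of degree $m$ in the Taylor series of $v$ contributes. For that term, the identity is~\cite[Theorem~5.14]{ABR}.

Write $G(x,y)=\Gamma(x-y)-H(x,y)$ with the fundamental solution $\Gamma$ of $-\Delta$. The function $H$ is smooth on $D\times D$, symmetric, and harmonic in each variable. Let $\mathcal P$ be the set of homogeneous harmonic polynomials of degree two, including zero, with $|p|\le1$ on $S^{d-1}$. For $p\in\mathcal P$, the function $\Gamma_p:=p(\nabla)\Gamma$ is homogeneous of degree $-d$. Given an $\eta$-Lipschitz function $w$ with compact support in $D$, draw $\zeta\in S^{d-1}$ with density $1+p$ and set $\Phi:=\id+w\zeta$. We denote the expected solution operator of $A_\Phi$ by $T_{w,p}\in\EE$.

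\begin{lemma}\label{l:expand}
For every $x_0\in D$, there exist $r_0,C_0>0$ such that the following holds. If $B=\bar B(x_0,r)$ with $r\le r_0$, $w\in\eta\Lambda(B)$, and $p\in\mathcal P$, then
\begin{align}\label{e:expand}
\begin{split}
T_{w,p}(x,y)=G(x,y)&+\kappa_2\big(w(x)^2\,p(\nabla_x)+w(y)^2\,p(\nabla_y)\big)G(x,y)\\
&-2\kappa_2\,w(x)w(y)\,\Gamma_p(x-y)+R(x,y)
\end{split}
\end{align}
with $\|R\|_B\le C_0$. The constant $C_0$ does not depend on $r$, $w$, or $p$.
\end{lemma}
\begin{proof}
Choose $r_0\le1$ with $\bar B(x_0,4r_0)\subset D$, and abbreviate $s=w(x)$ and $t=w(y)$. Since $|s-t|<|x-y|$, the identity~\eqref{e:mean} yields
\begin{align*}
\E\big[\Gamma(x-y+(s-t)\zeta)\big]=\Gamma(x-y)+\kappa_2(s-t)^2\,\Gamma_p(x-y).
\end{align*}
For the regular part, we use
\begin{multline*}
H(x+s\zeta,y+t\zeta)=H(x+s\zeta,y)+H(x,y+t\zeta)-H(x,y)\\
+st\int_0^1\!\!\int_0^1\big((\zeta\cdot\nabla_x)(\zeta\cdot\nabla_y)H\big)(x+as\zeta,y+bt\zeta)\,da\,db.
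\end{multline*}
By~\eqref{e:mean}, the first three terms have expectation $H+\kappa_2(s^2p(\nabla_x)+t^2p(\nabla_y))H$. Let $F(x,s,y,t)$ be the expectation of the double integral. Subtraction gives~\eqref{e:expand} with the symmetric kernel
\begin{align*}
R(x,y)=-w(x)w(y)\,F(x,w(x),y,w(y)),
\end{align*}
which is understood to be zero outside $B\times B$.

Each derivative of $F$ is bounded on $(B(x_0,2r_0)\times(-2r_0,2r_0))^2$, uniformly in $p$. Apply Lemma~\ref{l:sep} on $(\bar B(x_0,r_0)\times[-r_0,r_0])^2$. Since $|w|\le r\le1$, the resulting factors $w(x)e_i(x,w(x))$ and $w(y)e_i'(y,w(y))$ belong to $3\Lambda(B)$. Symmetrization and~\eqref{e:polar} give the bound on $R$.
\end{proof}

\section{Prescribed expected solution operators}\label{s:realize}
This section removes the unwanted terms from~\eqref{e:expand}. For a symmetric kernel $K$, define
\begin{align*}
\rho(K):=\inf\big\{t>0\;:\;G+K/t\in\EE\text{ and }G-K/t\in\EE\big\}\in[0,\infty].
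\end{align*}
The set $\EE$ contains $G$ and is closed under countable convex combinations. Hence $\rho(K)<1$ implies $G\pm K\in\EE$, and uniformly convergent series satisfy
\begin{align}\label{e:subadd}
\rho\Big(\sum_i\lambda_iK_i\Big)\le\sum_i|\lambda_i|\,\rho(K_i).
\end{align}
We bound $\rho$ first near the diagonal of $D\times D$ and then away from it.

\begin{lemma}\label{l:near}
Let $x_0\in D$. If $r>0$ is sufficiently small and $B=\bar B(x_0,r)$, then $\rho(K)\le Cr^d\|K\|_B$ for all symmetric kernels $K$. The constant $C$ depends only on $d$ and $\eta$.
\end{lemma}
\begin{proof}
In a first step, we cancel the terms of~\eqref{e:expand} that contain $w^2$. Let $u\in\Lambda(B)$, $\xi\in\Z^d$, and $\eta_\xi:=\eta/(1+|\xi|)$. Since $|u|\le r$, the functions
\begin{align*}
w_1:=\eta_\xi u\cos(\xi\cdot x/r),\qquad w_2:=\eta_\xi u\sin(\xi\cdot x/r),\qquad w_3:=\eta_\xi u
\end{align*}
belong to $\eta\Lambda(B)$. They satisfy $w_1^2+w_2^2=w_3^2$. With $z:=x-y$, the arithmetic mean of $T_{w_1,p}$, $T_{w_2,p}$, and $T_{w_3,-p}$ is therefore
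\begin{align}\label{e:three}
G+\tfrac23\kappa_2\eta_\xi^2\,u(x)u(y)\big(1-\cos(\xi\cdot z/r)\big)\Gamma_p(z)+R\in\EE,\qquad\|R\|_B\le C_0.
\end{align}

The second step removes the dependence on $z$. For $a,b\in\{1,\dots,d\}$, the polynomial $p_{ab}(\zeta):=\zeta_a\zeta_b-\delta_{ab}|\zeta|^2/d$ belongs to $\mathcal P$, and $\Gamma_{p_{ab}}=\partial_a\partial_b\Gamma$ away from the origin. Let $\psi$ be a smooth radial function that equals one for $|z|\le2$ and zero for $|z|\ge3$. Define
\begin{align*}
\phi_{ab}(z):=\frac{|S^{d-1}|}{d-1}\,\psi(z)\,|z|^{d-2}z_az_b.
\end{align*}
The second radial derivative of $\Gamma$ equals $(d-1)|S^{d-1}|^{-1}|z|^{-d}$. Thus,
\begin{align}\label{e:one}
\sum_{a,b}\phi_{ab}(z/r)\,\Gamma_{p_{ab}}(z)=r^{-d}\quad\text{for }0<|z|\le2r.
\end{align}
The function $\phi_{ab}$ is smooth if $d=2$, and its fourth derivatives are $\mathcal O(|z|^{-1})$ if $d=3$. In both cases, its $2\pi$-periodic extension belongs to $H^4$ of the torus. The Cauchy--Schwarz inequality bounds its Fourier coefficients by
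\begin{align*}
\sum_{\xi\in\Z^d}(1+|\xi|)^2|\hat\phi_{ab}(\xi)|\le C\|\phi_{ab}\|_{H^4}\Big(\sum_{\xi\in\Z^d}(1+|\xi|)^{-4}\Big)^{1/2}<\infty.
\end{align*}
Hence there is $c_0>0$, depending only on $d$ and $\eta$, such that the weights
\begin{align*}
\theta_{ab\xi}:=c_0\,\frac{3|\hat\phi_{ab}(\xi)|}{2\kappa_2\eta_\xi^2}
\end{align*}
add up to one. Since $\phi_{ab}$ is real, even, and zero at the origin, we have
\begin{align*}
\phi_{ab}(z)=-\sum_{\xi\in\Z^d}\hat\phi_{ab}(\xi)\big(1-\cos(\xi\cdot z)\big)\quad\text{for }|z|\le2.
\end{align*}
Mix the operators~\eqref{e:three} for $p=\mp\operatorname{sign}(\hat\phi_{ab}(\xi))\,p_{ab}$ with the weights $\theta_{ab\xi}$. With $\tau:=c_0r^{-d}$, the identity~\eqref{e:one} shows that, for either sign,
\begin{align}\label{e:rankone}
G\pm\tau\,u\otimes u+R_\pm\in\EE,\qquad\|R_\pm\|_B\le C_0.
\end{align}

It remains to eliminate the remainder. Let $r\le r_0$ be so small that $\tau\ge4C_0$. If $\|K\|_B<\tau$, write $K=\sum_i\lambda_iu_i\otimes u_i$ with $\sum_i|\lambda_i|<\tau$. Mix the corresponding operators~\eqref{e:rankone} with the weights $|\lambda_i|/\tau$ and give the remaining weight to $G$. This yields
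\begin{align*}
G+K+R(K)\in\EE\quad\text{with}\quad\|R(K)\|_B\le\tau/4.
\end{align*}
Set $K_0:=K$ and $K_{j+1}:=-2R(K_j)$. Then $\|K_j\|_B<\tau$ for all $j$, and a telescoping sum gives
\begin{align*}
G+\tfrac12K=\sum_{j=0}^\infty2^{-j-1}\big(G+K_j-\tfrac12K_{j+1}\big)\in\EE.
\end{align*}
The same holds for $-K$. By homogeneity, $\rho(K)\le2\|K\|_B/\tau$ for every $K$.
\end{proof}

\begin{lemma}\label{l:farpair}
Let $x_0,y_0\in D$ be distinct. There exist closed balls $B_0,B_0'\subset D$ centered at $x_0,y_0$ and a constant $C$ such that $\rho(u\odot v)\le C$ for all $u\in\Lambda(B_0)$ and $v\in\Lambda(B_0')$.
\end{lemma}
\begin{proof}
We claim that there are homogeneous harmonic polynomials $p,q$ of degrees $m,m'\ge1$ such that
\begin{align*}
g:=p(\nabla_x)\,q(\nabla_y)\,G
\end{align*}
does not vanish at $(x_0,y_0)$. Suppose otherwise. Every homogeneous polynomial in $\zeta$ is a harmonic one plus a multiple of $|\zeta|^2$, and $G$ is harmonic in each variable. Hence $\nabla_x\nabla_yG$ vanishes to infinite order at $(x_0,y_0)$. This function is real analytic on $\{(x,y)\in D\times D:x\ne y\}$, which is connected because $d\ge2$. It would thus vanish identically, contrary to its singularity on the diagonal.

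Normalize $|p|,|q|\le1$ on $S^{d-1}$. Choose disjoint closed balls $B,B'$ around $x_0,y_0$ so small that Lemmas~\ref{l:expand} and~\ref{l:near} apply to them and $g\ne0$ on $B\times B'$. For $u$ supported in $B$ and $v$ supported in $B'$, define
\begin{align*}
S(u,v)(x,y):=u(x)v(y)g(x,y)+u(y)v(x)g(y,x).
\end{align*}
Given $w\in\eta\Lambda(B)$ and $w'\in\eta\Lambda(B')$, draw $(\zeta,\zeta')\in S^{d-1}\times S^{d-1}$ with density $1\pm p(\zeta)q(\zeta')$ and set $\Phi:=\id+w\zeta+w'\zeta'$. Both marginals are uniform. The expected Green's function thus equals $T_{w,0}$ for $x,y\notin B'$ and $T_{w',0}$ for $x,y\notin B$. On $B\times B'$, we apply~\eqref{e:mean} in each variable. This is possible because $\bar B(x,|w(x)|)\subseteq B$ and $\bar B(y,|w'(y)|)\subseteq B'$. Altogether,
\begin{align}\label{e:twoballs}
G\pm\kappa_m\kappa_{m'}\,S\big(w^m,(w')^{m'}\big)+R+R'\in\EE
\end{align}
with $R:=T_{w,0}-G$ and $R':=T_{w',0}-G$. Lemmas~\ref{l:expand} and~\ref{l:near} give $\rho(R+R')<C_1$ with $C_1$ independent of $w$ and $w'$. Mixing~\eqref{e:twoballs} with $G-(R+R')/C_1\in\EE$ in the ratio $1:C_1$ proves
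\begin{align}\label{e:powers}
\kappa_m\kappa_{m'}\,\rho\big(S(w^m,(w')^{m'})\big)\le1+C_1.
\end{align}

Let $B_0,B_0'$ be the concentric balls of half the radii. Fix a Lipschitz function $\psi$ that equals one on $B_0$ and vanishes outside $B$. For $u\in\Lambda(B_0)$, the linear coefficient of the polynomial $t\mapsto(\psi+tu)^m$ is $mu$. By interpolation, $u$ is a linear combination of the functions $(\psi+tu)^m$, $t=0,\dots,m$, with coefficients that depend only on $m$. The same argument applies to $v\in\Lambda(B_0')$. Bilinearity of $S$, rescaling, and~\eqref{e:powers} show that $\rho(S(u,v))$ is bounded uniformly in $u$ and $v$.

Finally, Lemma~\ref{l:sep} gives $1/g=\sum_i\lambda_ie_i\otimes e_i'$ on $B_0\times B_0'$. Hence
$2\,u\odot v=\sum_i\lambda_iS(ue_i,ve_i')$ with $ue_i\in2\Lambda(B_0)$ and $ve_i'\in2\Lambda(B_0')$. The assertion follows from~\eqref{e:subadd}.
\end{proof}

The two local statements combine to give the main theorem.

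\begin{theorem}\label{t:main}
Let $d\in\{2,3\}$ and $\gamma_{\min}<1<\gamma_{\max}$. For every compact set $X\subset D$, there exists $c>0$, depending only on $X$, $D$, and the spectral bounds, such that
\begin{align*}
\|K\|_X\le c\quad\implies\quad G+K\in\EE.
\end{align*}
In particular, if $K\in C_c^\infty(D\times D)$ is symmetric, then $G+tK\in\EE$ for all sufficiently small $|t|$.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:near},~\eqref{e:polar}, and Lemma~\ref{l:farpair}, each point of $X\times X$ is the center of a product of balls $B\times B'$ such that $\rho(u\odot v)$ is bounded for $u\in\Lambda(B)$ and $v\in\Lambda(B')$. The interiors of finitely many of these products cover $X\times X$. Choose a finite smooth partition of unity $(\psi_\alpha)$ on $X$ so fine that each set $(X\cap\operatorname{supp}\psi_\alpha)\times(X\cap\operatorname{supp}\psi_\beta)$ lies in one of them. The decomposition
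\begin{align*}
u\otimes u=\sum_{\alpha,\beta}(\psi_\alpha u)\odot(\psi_\beta u)
\end{align*}
shows $\rho(u\otimes u)\le C$ for all $u\in\Lambda(X)$. By~\eqref{e:subadd}, we obtain $\rho(K)\le C\|K\|_X$, and $c:=1/(2C)$ has the stated property.

A symmetric $K\in C_c^\infty(D\times D)$ equals $(\psi\otimes\psi)K$ for some $\psi\in C_c^\infty(D)$. Lemma~\ref{l:sep} and~\eqref{e:polar} give $\|K\|_{\operatorname{supp}\psi}<\infty$, which proves the last assertion.
\end{proof}

For example, let $0\ne u\in C_c^\infty(D)$ and let $|t|$ be small. Inversion of $G+t\,u\otimes u$ shows that
\begin{align*}
\AA=-\Delta-\frac{t}{1+t\|\nabla u\|_{L^2(D)}^2}\,(\Delta u)\otimes(\Delta u)
\end{align*}
is a harmonically averaged operator. For $t\neq0$, its kernel takes both signs away from the diagonal, so it does not define a Dirichlet form. Moreover, an equal mixture of the distributions for $t$ and $-t$ is a non-deterministic coefficient with $\AA=-\Delta$.

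\begin{remark}\label{r:oned}
Theorem~\ref{t:main} fails for $D=(0,1)$. Direct integration shows that the map $g\mapsto\E[v']$, where $(\Ab v')'=g'$ and $v\in H^1_0(D)$, is multiplication by $\E[1/\Ab]$ minus the compact positive semidefinite operator
$\Sigma=\E[\Ab^{-1}\otimes\Ab^{-1}/\int_D\Ab^{-1}]$.
If the expected solution operator is $G+t\,u\otimes u$ with $0\ne u\in C_c^\infty(D)$, comparison modulo compact operators gives $\E[1/\Ab]=1$. Hence $\Sigma=1\otimes1-t\,u'\otimes u'$, and testing with $u'$ forces $t\le0$.
\end{remark}

\section{Singular values of far-field blocks}\label{s:far}
We now turn to the structure that averaging does preserve. Let $\TT_\ell$ be the partition of $(0,1)^d$ into open cubes of side length $h_\ell=2^{-\ell}$. Two cubes of the same level are called separated if their closures are disjoint. We regard $T\in\EE$ as an operator on $L^2((0,1)^d)$ and write $T_{XY}:=\chi_XT\chi_Y$, where $\chi_X$ is the indicator function of $X$. For a compact operator $M$ with singular values $\sigma_1(M)\ge\sigma_2(M)\ge\dots$, define
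\begin{align*}
\mu(M):=\sum_{k\ge3}k^{2/d}\sigma_k(M)\qquad\text{and}\qquad\tau_k(M)^2:=\sum_{i>k}\sigma_i(M)^2.
\end{align*}
Monotonicity of the singular values implies, for $k\ge2$,
\begin{align}\label{e:tail}
\sigma_{k+1}(M)\lesssim k^{-1-2/d}\mu(M)\qquad\text{and}\qquad\tau_k(M)^2\lesssim k^{-1-4/d}\mu(M)^2.
\end{align}
The next lemma uses the iterated Caccioppoli argument of Bebendorf and Hackbusch~\cite{BH} to bound a trace norm. Unlike a rank bound, this bound passes to expectations.

\begin{lemma}\label{l:trace}
Let $T\in\EE$, let $X,Y\in\TT_\ell$ be separated, and let $j\ge\ell$. Then
\begin{align*}
\sum_{X'\in\TT_j,\;X'\subseteq X}\mu(T_{X'Y})^2\le C\,h_j^2h_\ell^2,
\end{align*}
where $C$ depends only on $d$ and the spectral bounds.
\end{lemma}
\begin{proof}
Fix $A\in\MM$. For $g\in L^2(Y)^d$, let $u\in H^1_0(D)$ solve
\begin{align*}
\int_DA\nabla u\cdot\nabla v\,dx=\int_Yg\cdot\nabla v\,dx\quad\text{for all }v\in H^1_0(D),
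\end{align*}
and set $\KK_Ag:=\chi_X\nabla u$. Choose concentric, equally spaced cubes $X=X_0\subset X_1\subset\dots\subset X_{2d}$, the last of side length $3h_\ell$. They do not meet $Y$. Split each of $X_1,\dots,X_{2d}$ into $m^d$ congruent cubes, and suppose that the zero extension of $u$ has mean zero on all of them. This imposes at most $2dm^d$ linear conditions on $g$. The Caccioppoli inequality, which holds across $\partial D$ because $u\in H^1_0(D)$, and the Poincar\'e inequality give
\begin{align*}
\|\nabla u\|_{L^2(X_{i-1})}\le Ch_\ell^{-1}\|u\|_{L^2(X_i)}\le Cm^{-1}\|\nabla u\|_{L^2(X_i)},\qquad i=1,\dots,2d.
\end{align*}
With the energy estimate, we obtain $\|\KK_Ag\|_{L^2}\le Cm^{-2d}\|g\|_{L^2}$. Therefore $\sigma_k(\KK_A)\le Ck^{-2}$, and the trace norm satisfies $\|\KK_A\|_1\le C$. The trace norm is a supremum of weakly continuous linear functionals, so $\KK:=\E[\KK_{\Ab}]$ also satisfies $\|\KK\|_1\le C$.

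Let $\KK=\sum_i\sigma_i\,e_i\otimes f_i$ be a singular value decomposition. Then $\|\chi_{X'}\KK\|_1\le\sum_i\sigma_i\|e_i\|_{L^2(X')}$, and Minkowski's inequality yields
\begin{align}\label{e:mink}
\Big(\sum_{X'}\|\chi_{X'}\KK\|_1^2\Big)^{1/2}\le\sum_i\sigma_i\le C.
\end{align}

For a cube $Q$, let $J_Q\colon L^2(Q)^d\to L^2(Q)$ project onto gradient fields and return the potential with mean zero. The Neumann eigenvalues of $Q$ show $\sigma_k(J_Q)\le C\operatorname{diam}(Q)k^{-1/d}$. If $f\in L^2(Y)$ has mean zero, then $\int_Yfv\,dx=\int_YJ_Y^*f\cdot\nabla v\,dx$ for all $v\in H^1(Y)$. Removing the mean values on $X'$ and $Y$ thus turns $T_{X'Y}$ into $J_{X'}\chi_{X'}\KK J_Y^*$. These two operators differ by rank at most two. Consequently,
\begin{align*}
\sigma_{3k}(T_{X'Y})\le\sigma_k(J_{X'})\,\sigma_k(\chi_{X'}\KK)\,\sigma_k(J_Y)\le Ch_jh_\ell\,k^{-2/d}\sigma_k(\chi_{X'}\KK).
\end{align*}
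This gives $\mu(T_{X'Y})\le Ch_jh_\ell\|\chi_{X'}\KK\|_1$, and~\eqref{e:mink} completes the proof.
\end{proof}

All lower bounds use the same test functions. Divide a closed cube $Q\subset D$ into $N=2^{dj}$ congruent cubes $Q_i$ and set $b_i(x):=\dist(x,\R^d\setminus Q_i)$. These functions are $L^2$-orthogonal and satisfy
\begin{align}\label{e:bumps}
\|b_i\|_{L^2(D)}^2=:\beta_N\simeq N^{-1-2/d}\qquad\text{and}\qquad\sum_{i=1}^Ns_ib_i\in\Lambda(Q)\quad\text{for all }s\in[-1,1]^N,
\end{align}
with constants that depend on $Q$.

\begin{theorem}\label{t:rank}
Let $d\in\{2,3\}$, and let $X,Y\in\TT_\ell$ be separated cubes whose closures lie in $D$. Then
\begin{align}\label{e:rank}
\sup_{T\in\EE}\sigma_k(T_{XY})\simeq k^{-1-2/d}\quad\text{for all }k\ge1,
\end{align}
where the constants may also depend on $X$ and $Y$. Moreover, let $a_1\ge a_2\ge\dots\ge0$. There exist $T\in\EE$ and $c'>0$ with $\sigma_k(T_{XY})\ge c'a_k$ for all $k$ if and only if $\sum_kk^{2/d}a_k<\infty$.
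\end{theorem}
\begin{proof}
The upper bound and the necessity of the summability condition follow from Lemma~\ref{l:trace} with $j=\ell$, from~\eqref{e:tail}, and from $\|T\|\lesssim1$.

For the converse, take the $N_j:=2^{dj}$ functions $b_i$ for $Q=\bar X$ and their translates $b_i'$ in $Y$. The kernel $K_j:=\sum_ib_i\odot b_i'$ is the mean of $(\sum_is_ib_i)\odot(\sum_is_ib_i')$ over $s\in\{\pm1\}^{N_j}$. Hence $\|K_j\|_{\bar X\cup\bar Y}\le2$. For $\lambda_j\ge0$ with $\sum_j\lambda_j\le1$, Theorem~\ref{t:main} gives
\begin{align*}
T:=G+\frac c2\sum_j\lambda_jK_j\in\EE.
\end{align*}
Identify $L^2(Y)$ with $L^2(X)$ by translation. Then $(K_j)_{XY}$ is $\beta_{N_j}/2$ times an orthogonal projection of rank $N_j$. In particular, all these blocks are positive semidefinite. Together with $\sigma_{2k}(M+M')\le\sigma_k(M)+\sigma_k(M')$, this shows
\begin{align}\label{e:lowersv}
\sigma_k(T_{XY})\ge\frac c4\lambda_j\beta_{N_j}-\sigma_k(G_{XY})\quad\text{whenever }2k\le N_j.
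\end{align}
Since $G$ is smooth near $\bar X\times\bar Y$, we have $\sigma_k(G_{XY})=o(k^{-3})$.

Let $j(k)$ be the smallest $j$ with $2k\le N_j$. The choice $\lambda_{j(k)}=1$ proves the lower bound in~\eqref{e:rank} for large $k$. For the last assertion, replace $a_k$ by $a_k+k^{-3}$, which preserves summability. Let $k_j$ be the smallest $k$ with $j(k)=j$, and choose $\lambda_j$ proportional to $k_j^{1+2/d}a_{k_j}$ for $j\geq1$. These numbers are summable by Cauchy condensation. Then~\eqref{e:lowersv} gives $\sigma_k(T_{XY})\ge c'a_k$ for large $k$. In both cases, monotonicity of the singular values extends the bound to all $k$ with a smaller constant.
\end{proof}

Thus, the worst-case rank of such a block at accuracy $\delta\to0$ is of order $\delta^{-d/(d+2)}$.

\begin{remark}\label{r:scalar}
The estimate~\eqref{e:rank} remains valid for scalar coefficients that take only the values $\gamma_{\min}$ and $\gamma_{\max}$. Choose a volume fraction for which $1$ lies strictly between the Hashin--Shtrikman bounds. By the characterization of two-phase composites~\cite[Theorems~2.1.2 and~2.2.13]{Allaire}, every symmetric coefficient sufficiently close to the identity in $L^\infty$ is an $H$-limit of such scalar coefficients. By compactness, $H$-convergence implies convergence of the solution operators in $\|\cdot\|$. If $\eta$ is chosen small enough, the operators constructed above are therefore norm limits of finite averages over two-phase media, and each singular value is norm continuous.
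\end{remark}

\section{Recovery from averaged solutions}\label{s:recover}
Suppose that an unknown $T\in\EE$ is accessible only through queries $f\mapsto Tf$. A deterministic method with $n$ queries selects $f_1,\dots,f_n\in L^2(D)$, each as a measurable function of the earlier answers, and returns a bounded operator $\widehat T$. A randomized method may also use an independent random seed. The answers are exact, and we do not restrict the computational work. Define
\begin{align*}
e_n^{\rm det}:=\inf_{\text{deterministic}}\;\sup_{T\in\EE}\|T-\widehat T\|,\qquad
e_n^{\rm ran}:=\inf_{\text{randomized}}\;\sup_{T\in\EE}\E\|T-\widehat T\|.
\end{align*}
Here and in the next lemma, $\E$ refers to the seed.

We recall two tools from randomized linear algebra. Let $M$ be a matrix, let $r\ge2$, and let $\Psi$ be a standard Gaussian matrix with $2r+1$ columns. In the Frobenius and spectral norms, the orthogonal projection $P$ onto the range of $M\Psi$ satisfies
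\begin{align}\label{e:hmt}
\E\|(I-P)M\|_F^2\le2\tau_r(M)^2\qquad\text{and}\qquad\E\|(I-P)M\|_2\le Cr^{-1/2}\|M\|_F
\end{align}
with an absolute constant $C$. The first bound is contained in the proof of~\cite[Theorem~10.5]{HMT}, and the second follows from~\cite[Theorem~10.6]{HMT}. Small matrices may be padded with zeros. Next, let $a$ be a row vector and let $V$ be a subspace of dimension at most $r$. The minimizer $\tilde a$ of $|(a-v)\Psi|$ over $v\in V$ satisfies
\begin{align}\label{e:ls}
\E|a-\tilde a|^2\le2\dist(a,V)^2;
\end{align}
see~\cite{Amsel} for coordinate subspaces and~\cite[Corollary~1]{GO} for the general case.

\begin{lemma}\label{l:alg}
For every $n\ge2$, there exists a randomized method with $\mathcal O(n)$ queries such that $\E\|T-\widehat T\|\lesssim n^{-1-2/d}$ for all $T\in\EE$.
\end{lemma}
\begin{proof}
Let $\Pi_\ell$ be the $L^2$-orthogonal projection onto the $\TT_\ell$-piecewise constants, and set $L:=\lceil2\log_2n\rceil$. The Poincar\'e inequality and the symmetry of $T$ give
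\begin{align*}
\|T-\Pi_LT\Pi_L\|\lesssim h_L\le n^{-1-2/d}.
\end{align*}
It thus suffices to recover the symmetric matrix $\Tm$ of $\Pi_LT\Pi_L$ in the basis of normalized indicator functions. One product with $\Tm$ costs one query. The singular values of a submatrix $\Tm_{XY}$ are bounded by those of $T_{XY}$.

For $X\in\TT_j$ with $2\le j\le L$, let $F(X)$ be the union of all cubes in $\TT_j$ that are separated from $X$. Let $\II(X)$ consist of those among them whose parent is not separated from the parent of $X$. The relation $Y\in\II(X)$ is symmetric, and $\#\II(X)\le6^d$. The set $F(X)$ is partitioned by the lists $\II(\hat X)$, where $\hat X$ runs through $X$ and its ancestors of level at least two. Choose
\begin{align*}
k_j:=1+\lceil2^{-j/4}n\rceil\qquad\text{and}\qquad r_j:=6^djk_j,
\end{align*}
so that $\sum_{j=2}^Lr_j\lesssim n+L^2\lesssim n$. Truncate each of the at most $6^dj$ blocks of $\Tm_{X,F(X)}$ to rank $k_j$. Lemma~\ref{l:trace} and~\eqref{e:tail} show
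\begin{align}\label{e:levels}
\begin{split}
\sum_{X\in\TT_j}\tau_{r_j}(\Tm_{X,F(X)})^2
&\le\sum_{\ell=2}^j\sum_{\hat X\in\TT_\ell}\sum_{Y\in\II(\hat X)}\ \sum_{X\in\TT_j,\,X\subseteq\hat X}\tau_{k_j}(T_{XY})^2\\
&\lesssim k_j^{-1-4/d}\sum_{\ell=2}^j2^{d\ell}4^{-j-\ell}
\lesssim2^{-j}k_j^{-1-4/d}\le2^{-j/4}n^{-1-4/d}.
\end{split}
\end{align}
The last two estimates use $d\le3$ and $1+4/d\le3$, respectively. The method has three stages, with independent Gaussian matrices.

\emph{The first stage finds the ranges of the blocks.} Color the cubes of each level by their lattice positions modulo $5$. If $Y\in\II(X)$, the positions of $X$ and $Y$ differ by $\pm2$ or $\pm3$ in some coordinate. Hence the union $S$ of all cubes with the color of $Y$ is contained in $F(X)$. For each level $j$ and each of the $5^d$ colors, apply $\Tm$ to $2r_j+1$ vectors whose entries are independent standard Gaussians on the corresponding set $S$ and zero elsewhere. The rows of the result that belong to $X$ form a Gaussian sketch of $\Tm_{XS}$. Let $P_{XY}$ be the orthogonal projection onto the range of this sketch. Since $Y\subseteq S\subseteq F(X)$, the bounds~\eqref{e:hmt} and~\eqref{e:levels} give
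\begin{align}\label{e:stage1}
\E\sum_{j=2}^L\sum_{X\in\TT_j}\sum_{Y\in\II(X)}\|(I-P_{XY})\Tm_{XY}\|_F^2\lesssim n^{-1-4/d}.
\end{align}

\emph{The second stage fits all levels at once.} For $Z\in\TT_L$, let $V_Z$ be spanned by the unit vectors of the cells not separated from $Z$ and by the ranges of all $P_{XY}$ with $Z\subseteq Y$. Then
\begin{align*}
\dim V_Z\le r:=3^d+6^d\sum_{j=2}^L(2r_j+1)\lesssim n.
\end{align*}
The cubes $X$ that occur here partition $F(Z)$. The squared distances of the columns of $\Tm$ from their spaces $V_Z$ therefore add up to the sum in~\eqref{e:stage1}. By symmetry, the same holds for the rows. Apply $\Tm$ to $2r+1$ Gaussian vectors and fit each row in its space $V_Z$ by least squares. Conditioning on the first stage and using~\eqref{e:ls}, we see that the resulting matrix $\widetilde\Tm$ satisfies
\begin{align*}
\E\|\Tm-\widetilde\Tm\|_F^2\lesssim n^{-1-4/d}.
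\end{align*}

\emph{The third stage reduces the spectral error.} Products with $M:=\Tm-\widetilde\Tm$ and with $M^T$ cost one query each. We can thus compute the projection $P$ from~\eqref{e:hmt} for $r=n$, and then the matrix $PM$, with at most $2(2n+1)$ queries. The output $\widehat\Tm:=\widetilde\Tm+PM$ satisfies
\begin{align*}
\E\|\Tm-\widehat\Tm\|_2=\E\|(I-P)M\|_2\lesssim n^{-1/2}\,\E\|M\|_F\lesssim n^{-1-2/d}.
\end{align*}
Each stage uses $\mathcal O(n)$ queries, which proves the lemma.
\end{proof}

Theorem~\ref{t:main} shows that this rate is optimal and that it cannot be reached without randomization.

\begin{theorem}\label{t:query}
Let $d\in\{2,3\}$ and $\gamma_{\min}<\gamma_{\max}$. For all $n\ge1$, there holds
\begin{align*}
e_n^{\rm det}\simeq n^{-2/d}\qquad\text{and}\qquad e_n^{\rm ran}\simeq n^{-1-2/d}.
\end{align*}
The constants depend only on $D$ and the spectral bounds. Equivalently, the optimal number of queries for accuracy $\delta\to0$ is of order $\delta^{-d/2}$ for deterministic methods and $\delta^{-d/(d+2)}$ for randomized methods.
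\end{theorem}
\begin{proof}
The randomized upper bound is Lemma~\ref{l:alg}; for bounded $n$, the output zero suffices. For the deterministic upper bound, choose the largest $\ell$ with $2^{d\ell}\le n$ and query all indicator functions of $\TT_\ell$. This determines $T\Pi_\ell$ and, by symmetry, $\Pi_\ell T$. The operator $\widehat T:=T\Pi_\ell+\Pi_\ell T-\Pi_\ell T\Pi_\ell$ satisfies
\begin{align*}
\|T-\widehat T\|=\|(1-\Pi_\ell)T(1-\Pi_\ell)\|\lesssim h_\ell^2\simeq n^{-2/d}.
\end{align*}
Here we used that $T\colon H^{-1}(D)\to H^1_0(D)$ is bounded and applied the Poincar\'e inequality on both sides.

For the lower bounds, fix a closed cube $Q\subset D$ and the constant $c$ from Theorem~\ref{t:main} for $X=Q$. Take the functions $b_1,\dots,b_N$ from~\eqref{e:bumps} with $N\simeq n$ and $N\ge\max\{2n,32\}$.

Let $f_1,\dots,f_n$ be the queries that a deterministic method makes when $T=G$. The polytope
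\begin{align*}
\Big\{s\in[-1,1]^N\;:\;\sum_{i=1}^Ns_i\,(b_i,f_l)_{L^2(D)}=0\text{ for }l=1,\dots,n\Big\}
\end{align*}
is nonempty. Each of its vertices has at least $N-n\ge N/2$ entries of modulus one. For such a vertex, set $u:=\sum_is_ib_i$. The operator $G+c\,u\otimes u\in\EE$ gives the same answers as $G$, and its distance from $G$ is $c\|u\|_{L^2(D)}^2\ge cN\beta_N/2\simeq n^{-2/d}$. This proves the deterministic lower bound.

For randomized methods, we need a larger family. Given a symmetric matrix $M\in\R^{N\times N}$, set $K_M:=\sum_{i,j}M_{ij}\,b_i\otimes b_j$. If $\|M\|_2\le1$, then $M_{ij}$ is the inner product of the $i$th unit vector and the $j$th column of $M$, both of length at most one. Grothendieck's inequality, whose real constant is smaller than two, implies that $M/2$ is a convex combination of matrices $st^T$ with $s,t\in\{\pm1\}^N$; see~\cite{Pisier}. With~\eqref{e:polar} and~\eqref{e:bumps}, we obtain
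\begin{align}\label{e:groth}
\|K_M\|_Q\le4\|M\|_2\qquad\text{and}\qquad\|K_M\|=\beta_N\|M\|_2.
\end{align}
Let $W:=(\Psi+\Psi^T)/\sqrt2$ with a standard Gaussian matrix $\Psi\in\R^{N\times N}$, independent of the seed. Thus $W$ is drawn from the Gaussian orthogonal ensemble. Define
\begin{align*}
T_W:=G+\frac{c}{96\sqrt N}\,K_W.
\end{align*}
By~\eqref{e:groth}, we have $T_W\in\EE$ whenever $\|W\|_2\le24\sqrt N$. Since $\E\|\Psi\|_2\le2\sqrt N$, Markov's inequality shows that this event has probability at least $7/8$.

We now use the conditioning argument for adaptive matrix-vector queries from~\cite{SER}. Fix the seed and run the method on $T_W$, extending it measurably to answers that do not come from $\EE$. The answer to a query $f$ is determined by $Wv$, where $v_i=(b_i,f)_{L^2(D)}$. After orthogonalizing and adding queries if necessary, we may assume that the method observes $Wv_1,\dots,Wv_n$ for adaptively chosen orthonormal vectors $v_1,\dots,v_n$. Let $P$ be the projection onto their orthogonal complement. Conditionally on the observations, $W-PWP$ is known, and $PWP$ follows the Gaussian orthogonal ensemble on the range of $P$. For one query, this follows by rotating $v_1$ to the first unit vector, since the first column of $W$ is independent of the complementary block. Induction on that block gives the general case.

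Consequently, $W':=W-2PWP$ has the same distribution as $W$ and produces the same observations. The squared length of a column of $PWP$, in an orthonormal basis of the range of $P$, dominates a $\chi^2$ variable with $N-n\ge16$ degrees of freedom. Chebyshev's inequality gives $\|PWP\|_2^2\ge(N-n)/2\ge N/4$ with probability at least $1/2$. With probability at least $1/4$, we therefore have $\|W\|_2,\|W'\|_2\le24\sqrt N$ and
\begin{align*}
\|T_W-T_{W'}\|\ge c\beta_N/96.
\end{align*}
The method returns the same output for both operators. The triangle inequality and the equality of the two distributions yield
\begin{align*}
2\,\E_W\big[\chi_{\{\|W\|_2\le24\sqrt N\}}\,\|T_W-\widehat T\|\big]\ge c\beta_N/384.
\end{align*}
Integration over the seed shows $e_n^{\rm ran}\gtrsim\beta_N\simeq n^{-1-2/d}$ and completes the proof.
\end{proof}

The lower bounds concern the distribution-free class of~\cite{FP}, and the coefficients that attain them are anisotropic and correlated over long distances. The rank bound carries over to scalar media by Remark~\ref{r:scalar}. The query lower bounds rest on exact identities, and we have not proved them for scalar coefficients. It would be interesting to know which mixing assumptions on $\Ab$ are needed to bring the number of queries below $\delta^{-d/(d+2)}$ by a power of $\delta$.

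\begin{thebibliography}{99}

\bibitem{Allaire}
G.~Allaire.
\newblock {\em Shape Optimization by the Homogenization Method}.
\newblock Springer, New York, 2002.

\bibitem{Amsel}
N.~Amsel, T.~Chen, F.~Duman Keles, D.~Halikias, C.~Musco, and C.~Musco.
\newblock Fixed-sparsity matrix approximation from matrix-vector products.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 47(2):483--511, 2026.

\bibitem{ABR}
S.~Axler, P.~Bourdon, and W.~Ramey.
\newblock {\em Harmonic Function Theory}.
\newblock Springer, New York, second edition, 2001.

\bibitem{BH}
M.~Bebendorf and W.~Hackbusch.
\newblock Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients.
\newblock {\em Numer. Math.}, 95(1):1--28, 2003.

\bibitem{BLL}
X.~Blanc, C.~Le~Bris, and P.-L. Lions.
\newblock Stochastic homogenization and random lattices.
\newblock {\em J. Math. Pures Appl.}, 88(1):34--63, 2007.

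\bibitem{BHT}
N.~Boull\'e, D.~Halikias, and A.~Townsend.
\newblock Elliptic PDE learning is provably data-efficient.
\newblock {\em Proc. Natl. Acad. Sci. USA}, 120(39), 2023.

\bibitem{Bourgain}
J.~Bourgain.
\newblock On a homogenization problem.
\newblock {\em J. Stat. Phys.}, 172(2):314--320, 2018.

\bibitem{CS}
M.~Camar-Eddine and P.~Seppecher.
\newblock Closure of the set of diffusion functionals with respect to the Mosco-convergence.
\newblock {\em Math. Models Methods Appl. Sci.}, 12(8):1153--1176, 2002.

\bibitem{Carstea}
C.~I. C\^arstea.
\newblock A note on several inverse problems with generally random coefficients.
\newblock arXiv:2605.20004, 2026.

\bibitem{Chen}
T.~Chen, F.~Duman Keles, D.~Halikias, C.~Musco, C.~Musco, and D.~Persson.
\newblock Near-optimal hierarchical matrix approximation from matrix-vector products.
\newblock In {\em Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2025.

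\bibitem{DLP}
M.~Duerinckx, M.~Lemm, and F.~Pagano.
\newblock On Bourgain's approach to stochastic homogenization.
\newblock arXiv:2406.09909, 2024.

\bibitem{FP}
M.~Feischl and D.~Peterseim.
\newblock Sparse compression of expected solution operators.
\newblock {\em SIAM J. Numer. Anal.}, 58(6):3144--3164, 2020. arXiv:1807.01741.

\bibitem{GO}
E.~Gallmeier and S.~E. Otto.
\newblock Efficient approximation of structured linear operators using randomized one-sided queries.
\newblock arXiv:2610.07513, 2026.

\bibitem{HMT}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp.
\newblock Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions.
\newblock {\em SIAM Rev.}, 53(2):217--288, 2011.

\bibitem{KL}
J.~Kim and M.~Lemm.
\newblock On the averaged Green's function of an elliptic equation with random coefficients.
\newblock {\em Arch. Ration. Mech. Anal.}, 234(3):1121--1166, 2019.

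\bibitem{KV}
R.~V. Kohn and M.~Vogelius.
\newblock Identification of an unknown conductivity by means of measurements at the boundary.
\newblock In {\em Inverse Problems}, volume~14 of {\em SIAM-AMS Proc.}, pages 113--123, 1984.

\bibitem{LLY}
L.~Lin, J.~Lu, and L.~Ying.
\newblock Fast construction of hierarchical matrix representation from matrix-vector multiplication.
\newblock {\em J. Comput. Phys.}, 230(10):4071--4087, 2011.

\bibitem{Pisier}
G.~Pisier.
\newblock Grothendieck's theorem, past and present.
\newblock {\em Bull. Amer. Math. Soc.}, 49(2):237--323, 2012.

\bibitem{SO}
F.~Sch\"afer and H.~Owhadi.
\newblock Sparse recovery of elliptic solvers from matrix-vector products.
\newblock {\em SIAM J. Sci. Comput.}, 46, 2024. arXiv:2110.05351.

\bibitem{SER}
M.~Simchowitz, A.~El~Alaoui, and B.~Recht.
\newblock Tight query complexity lower bounds for PCA via finite sample deformed Wigner law.
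\newblock In {\em Proc. 50th ACM Symposium on Theory of Computing}, 2018.

\bibitem{Yesypenko}
A.~Yesypenko.
\newblock Quasi-optimal randomized recovery of $\mathcal H^2$ matrices.
\newblock arXiv:2610.04574, 2026.

\end{thebibliography}
\end{document}
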